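# A Strongly Polynomial Iteration Bound for the Lexicographic Generalized Simplex Method on 0–1 Problems with a Fixed Number of Linking Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized simplex method, or column generation, solves the problem

$$\text{Minimize } P_0\quad\text{subject to } P\in K,\quad P_1=\dots=P_m=0,$$

where $K\subset E^{m+1}$ is closed and convex. Suppose that $m$ is fixed, one column enters per iteration, all columns are kept, and ties among multipliers are resolved lexicographically. We bound the number of iterations by a polynomial of degree $m+1$ in the additive dimension of the set of differences of columns.

If $K$ is an affine image of a 0–1 polytope in $n$ variables and pricing is over the 0–1 points, the method therefore terminates in $O((n\log n)^{m+1})$ iterations, whatever the real data. This order is attained for every $m\ge2$. For $m=1$, with exact pricing and a non-degenerate starting basis, the worst case is $\Theta(n\log n)$. The theorem also gives a data-independent bound for the decomposition algorithm with a totally unimodular subproblem, and a quantitative form of Van Slyke's convergence theorem.

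## Introduction

Van Slyke [18] showed that linear programming, convex programming, decomposition and a class of control problems all reduce to finding the lowest point of a closed convex set $K\subset E^{m+1}$ on the line $L=\{P:P_1=\dots=P_m=0\}$. His algorithm, which extends that of Dantzig [3, Ch. 24], solves the problem over the points of $K$ found so far. It then uses the resulting multipliers to "price out" a new point. His Theorem II.3.7 states that a subsequence of the multipliers converges to a dual solution, provided that $K$ is bounded below and $L$ meets its relative interior. It does not bound the number of iterations.

The method is dual to Kelley's cutting-plane method [8, 11]. For the latter, Lan [9] gives a bound of order $\varepsilon^{-m}$ for accuracy $\varepsilon$. An example of Nemirovski [6, Ch. XV] shows that a power of $1/\varepsilon$ can be needed when ties are resolved adversarially.

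In combinatorial applications $K$ is the convex hull of $\{Ax-b:x\in X\}$, where $X\subset\{0,1\}^n$ describes paths, matchings or the like. Here one asks for exact termination in a number of iterations polynomial in $n$ and independent of $A$ and $b$. Such bounds are known when there is a single multiplier.

For $m=1$ the method is that of Handler and Zang [5]. Mehlhorn and Ziegelmann [12] proved it polynomial for paths with one resource constraint, and Jüttner [7] proved a strongly polynomial bound for one constraint. For the related discrete Newton method, Radzik [15] gave a strongly polynomial bound, and Wang, Yang and Zhang [19] reduced it to $O(n^2\log n)$. Dadush, Koh, Natura and Végh [2] obtained $O(n\log n)$ for an accelerated variant.

We know of no such bound for $m\ge2$. Parametric search handles any fixed $m$ [14], but it is a different algorithm, and it must simulate a suitable algorithm for the subproblem step by step.

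We determine the order of the worst case for every fixed $m$. With exact pricing, a non-degenerate starting basis and the lexicographic rule, the largest number of iterations on 0–1 problems in $n$ variables is

$$\Theta\big((n\log n)^{m+1}\big)\quad (m\ge2),\qquad\qquad \Theta(n\log n)\quad(m=1).$$

The lexicographic rule is our only addition to the algorithm of [18] for these problems. It has no effect when the masters are non-degenerate, and the lower bounds hold for every way of resolving ties.

The upper bound for $m\ge2$ is a case of Theorem 3.1, which applies to any bounded set of columns, finite or not, and assumes no regularity. The idea is that a long run must produce many differences of columns whose subset sums are all distinct. A 0–1 problem has only $O(n\log n)$ such differences.

Chapter I describes the method and the additive dimension. Chapter II proves the upper bounds, and Chapter III the lower bounds. Sections are numbered consecutively, and /// closes a proof. Logarithms are to base 2. Implied constants depend only on $m$ and on the pricing factor $\theta$ of Section 1, unless stated otherwise.

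## Chapter I: The Method and the Additive Dimension

### 1. The generalized simplex method

The fundamental problem and its dual are

$$\text{Minimize } P_0\quad\text{subject to } P\in K\cap L, \tag{1.1}$$

$$\text{Minimize } \mu\quad\text{subject to } \pi_0=1,\quad \pi P+\mu\ge0\ \text{ for all }P\in K. \tag{1.2}$$

As in [18], $K$ is *bounded below* if (1.2) is feasible.

A *column* is a vector $g=(P,d)\in E^{m+2}$ with $d\ge0$. Its reduced cost under the multipliers $w=(\pi,\mu)$ is $w\cdot g=\pi P+\mu d$. A set $G$ of columns *generates* $K$ if $P\in K$ exactly when $(P,1)$ is a non-negative combination of members of $G$.

If $K$ is the convex hull of $K^1$, we take $G=K^1\times\{1\}$. Rays of $K$ may be included as columns $(P,0)$. Every $K$ has a bounded generating set, for instance the vectors $(P,1)/\|(P,1)\|$ with $P\in K$.

Fix a non-empty bounded set $G$ of columns, a number $0<\theta\le1$, and a finite set $G_1$ of starting columns. The starting columns may be artificial. Iteration $k$ has two steps.

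*Master.* Let $w^k=(\pi^k,\mu^k)$ minimize $(\mu,\pi_1,\dots,\pi_m)$ lexicographically over

$$W_k=\{w:\pi_0=1,\ w\cdot g\ge0\text{ for all }g\in G_k\}.$$

*Pricing.* Let $v_k=\sup_{g\in G}(-w^k\cdot g)$. Stop if $v_k\le0$. Otherwise choose $g^k\in G$ with $-w^k\cdot g^k\ge\theta v_k$, and put $G_{k+1}=G_k\cup\{g^k\}$.

Pricing is *exact* if $\theta=1$, in which case the supremum is assumed to be attained.

The vector $w^k$ is an optimal dual solution of the restricted master, which minimizes $P_0$ over those $P\in L$ for which $(P,1)$ is a non-negative combination of $G_k$. The optimal point of that program is $Q^k=(-\mu^k,0,\dots,0)$.

We assume that $w^1$ exists. This is so if $G_1$ is a *non-degenerate basis*: $m+1$ columns which are linearly independent in their last $m+1$ coordinates and all have positive weight in the master. Once $w^1$ exists, every non-zero recession direction of $W_1$ is lexicographically positive. Hence $w^k$ exists whenever $W_k$ is non-empty. If $W_k$ is empty, the master is unbounded and we stop.

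For unbounded $K$, Van Slyke truncates the subproblem to a ball of radius $k$. We use a fixed bounded generating set instead, and make no claim about truncation.

### 2. Additive dimension

**2.1 Definition:** Let $\tau\ge0$. Vectors $u_1,\dots,u_M$ are *$\tau$-dissociated* if $\|\sum s_eu_e\|>\tau$ for every non-zero $s\in\{-1,0,1\}^M$. We write $\Delta_\tau(G)$ for the supremum of the lengths of $\tau$-dissociated sequences in $G-G$.

For $\tau=0$ the condition says that all subset sums are distinct, and $\Delta_0(G)$ is the usual additive dimension of $G-G$; see [17].

**2.2 Lemma:** *(a) If $G$ is contained in an affine image of $\{0,\dots,h\}^n$, where $n,h\ge1$, then $\Delta_0(G)\le2n\log(2nh)$.*

*(b) If $G\subset E^D$ has diameter at most $R$, and $0<\tau\le R$, then $\Delta_\tau(G)\le2D\log(2DR/\tau)$.*

**Proof:** (a) Lift $M$ dissociated differences to vectors in $\{-h,\dots,h\}^n$. The subset sums of the lifts are distinct, and each coordinate of these sums takes at most $Mh+1$ values. Thus $2^M\le(Mh+1)^n$. With $s=M/n$,

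$$2^s\le(s+1)nh\le2^{s/2}\cdot2nh,$$

which gives the bound.

(b) The subset sums lie in a ball of radius $MR/2$ and are more than $\tau$ apart. Comparing volumes gives $2^M\le(MR/\tau+1)^D$, and the same calculation applies. ///

The next lemma produces dissociated vectors. Let $U$ denote the closed unit ball.

**2.3 Lemma:** *Let $D\ge2$, $\tau>0$ and $u_1,\dots,u_M\in E^D$. Let $C_e$ be the convex hull of $\tau U$ and the vectors $\pm u_f$ with $f>e$. Suppose that, for each $e$, the vector $u_e$ is not in the interior of $2D^3C_e$. Then some subsequence of length at least $M/2$ is $\tau$-dissociated.*

**Proof:** Consider a convex body $C$ symmetric about the origin. Let $\lambda$ be the length of its central chord in some direction, and $S$ the $(D-1)$-volume of its projection along that direction. Chord length is an even concave function on the projection, so

$$\lambda S/D\le\operatorname{vol}C\le\lambda S. \tag{2.4}$$

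Put $Z_M=\tau U$ and treat $e=M,\dots,1$ in turn. If $u_e\in Z_e$, reject it and put $Z_{e-1}=Z_e$. Otherwise keep it and put $Z_{e-1}=Z_e+[-u_e,u_e]$. Then $C_e\subset Z_e$ throughout.

The kept vectors are $\tau$-dissociated. Indeed, if a signed sum of them had norm at most $\tau$, its term of least index $e$ would lie in $Z_e$.

Let $\gamma\ge2D^3$ be the least number with $u_e\in\gamma C_e$. In the direction of $u_e$, the central chord of $C_e$ has length $2\|u_e\|/\gamma$. The body $C_{e-1}$ has the same projection, and its central chord has length at least $2\|u_e\|$. By (2.4),

$$\operatorname{vol}C_{e-1}\ge(\gamma/D)\operatorname{vol}C_e.$$

The central chord of $Z_e$ has length at least $2\|u_e\|/\gamma$. Adding the segment $[-u_e,u_e]$ increases the volume of $Z_e$ by $2\|u_e\|$ times that of its projection. So if $u_e$ is kept, (2.4) gives

$$\operatorname{vol}Z_{e-1}\le(1+D\gamma)\operatorname{vol}Z_e.$$

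The ratio $\operatorname{vol}Z_e/\operatorname{vol}C_e$ is therefore multiplied by at most $2D^2$ when a vector is kept, and by at most $1/(2D^2)$ when one is rejected. It starts at 1 and never falls below 1. Hence at least half the vectors are kept. ///

## Chapter II: Counting the Iterations

### 3. The main theorem

In this section $D=m+2$.

**3.1 Theorem:** *Let $\varepsilon\ge0$, and suppose that the method of Section 1 has $v_k>\varepsilon\|w^k\|$ for $k=1,\dots,N$. Let $r\le m+1$ be the affine dimension of $\{w^1,\dots,w^N\}$. Then*

$$N\le\Big[\,2\,(9D^4/\theta)^D\,\big(2\Delta_\tau(G)+1\big)\Big]^r,\qquad\text{where }\ \tau=\frac{\theta\varepsilon}{2D^3}.$$

*In particular, if $\Delta_0(G)$ is finite, the method stops after $O\big((\Delta_0(G)+1)^{m+1}\big)$ iterations.*

We need two lemmas. An *interval* is a set of consecutive indices in $\{1,\dots,N\}$.

**3.2 Lemma:** *For each $k\le N$ there is a set $I_k\subset\{1,\dots,k-1\}$ of at most $r$ indices with the following property. If $p<k$ and $w$ is a convex combination of $w^p,\dots,w^{k-1}$, then $w\cdot g^i<0$ for some $i\in I_k$ with $i\ge p$.*

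**Proof:** Take $I_1$ empty, and let $k>1$. The multipliers increase strictly in the lexicographic order, since $W_{j+1}\subset W_j\setminus\{w^j\}$. So every point of $H=\operatorname{conv}\{w^1,\dots,w^{k-1}\}$ precedes $w^k$, and $H$ misses $W_k$. As $H\subset W_1$, the set $H$ and the half-spaces $\{w:w\cdot g^i\ge0\}$, $i<k$, have no common point.

By Helly's theorem in the affine hull of the multipliers, some $r+1$ or fewer of these sets have no common point. One of them is $H$, because all the half-spaces contain $w^k$. Let $I_k$ index the others. Finally, a convex combination of $w^p,\dots,w^{k-1}$ lies in $W_p$, so it cannot violate a constraint with $i<p$. ///

Put $\Lambda=(9D^4/\theta)^D(2\Delta_\tau(G)+1)$. We may assume that this is finite.

**3.3 Lemma:** *Every interval $J=[p,q]$ has a subset $T$, with $p\in T$ and $|T|\le\Lambda$, such that the following holds. If $J'$ is a maximal interval of $J\setminus T$ and $k\in J'$, then some member of $I_k$ lies in $J$ and precedes $J'$.*

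**Proof:** Put $x_j=-w^j/v_j$. Then

$$x_j\cdot g\le1\ \ (g\in G),\qquad x_j\cdot g^j\ge\theta,\qquad x_j\cdot g^i\le0\ \ (i<j). \tag{3.4}$$

For $t\in J$ define the seminorm $|g|_t=\max_{p\le j\le t}|x_j\cdot g|$.

From $x_p,\dots,x_t$ choose a basis of their span whose parallelepiped has the greatest volume, and let $o_t$ be the sum of this basis. By Cramer's rule, each of $x_p,\dots,x_t$ is a combination of the basis with coefficients in $[-1,1]$.

Suppose that $g\in G$ and $o_t\cdot g>0$. The products of $g$ with the basis vectors are at most 1 and have a positive sum, so their absolute values add up to at most $2D$. Thus

$$g\in G,\quad o_t\cdot g>0\quad\Longrightarrow\quad|g|_t\le2D. \tag{3.5}$$

Let $\eta=\theta/(2D^3)$ and $\nu=\lfloor(1+4D/\eta)^D\rfloor+1$, so that $\nu\le(9D^4/\theta)^D$. Among any $\nu$ vectors of seminorm at most $2D$, two are within $\eta$ of each other in the seminorm. This follows by comparing volumes in the quotient by its kernel.

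*Construction of $T$.* Put $t_1=p$. At stage $e$, mark the first $\nu$ indices $i\in(t_e,q]$ with $o_{t_e}\cdot g^i>0$, and let $t_{e+1}$ be the last of them. If there are fewer than $\nu$ such indices, mark them all and finish. Let $T$ consist of $p$ and the marked indices. If $M$ stages mark a full $\nu$ indices, then $|T|\le(M+1)\nu$.

Let $k\in J\setminus T$, and let $e$ be the last stage with $t_e<k$. The vector $-o_{t_e}$ is a positive multiple of a convex combination of $w^p,\dots,w^{t_e}$. By Lemma 3.2, there is $i\in I_k$ with $i\ge p$ and $o_{t_e}\cdot g^i>0$. Either $i\le t_e$, or $i$ is marked. In both cases a member of $T$ lies in $[i,k)$, so $i$ precedes the maximal interval of $J\setminus T$ containing $k$.

*The number of stages.* By (3.5), each full stage $e$ marks two indices $i<j$ with $|g^j-g^i|_{t_e}\le\eta$. Put $u_e=g^j-g^i$ and $\xi_e=x_j$. By (3.4), $\xi_e\cdot u_e\ge\theta$. For $f>e$ we have $p\le j\le t_f$, and therefore

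$$|\xi_e\cdot u_f|\le|u_f|_{t_f}\le\eta.$$

If $\varepsilon>0$, then $\|\xi_e\|<1/\varepsilon$, so also $\tau\|\xi_e\|\le\eta$. Thus $\xi_e$ is at most $\eta$ on the set $C_e$ of Lemma 2.3, and at least $2D^3\eta$ at $u_e$. That lemma gives $M\le2\Delta_\tau(G)$.

If $\varepsilon=0$, apply the lemma with a positive radius $\tau'$ so small that $\tau'\|\xi_e\|\le\eta$ for all $e$. It gives $M\le2\Delta_{\tau'}(G)\le2\Delta_0(G)$. In either case $|T|\le\Lambda$. ///

**Proof of Theorem 3.1:** Say that an interval $J$ has *depth $s$* if, for every $k\in J$, at least $s$ members of $I_k$ precede $J$. We show by downward induction that an interval of depth $s\le r$ has at most $(2\Lambda)^{r-s}$ elements.

An interval of depth $r$ has at most one element. If it contained both $k-1$ and $k$, Lemma 3.2 with $w=w^{k-1}$ would put $k-1$ in $I_k$, and then $|I_k|>r$.

Now let $J$ have depth $s<r$. Lemma 3.3 divides it into at most $\Lambda$ single indices and at most $\Lambda$ intervals of depth $s+1$. Hence

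$$|J|\le\Lambda+\Lambda(2\Lambda)^{r-s-1}\le(2\Lambda)^{r-s}.$$

The interval $[1,N]$ has depth 0, so $N\le(2\Lambda)^r$. ///

### 4. Applications to 0–1 problems, decomposition and convex programming

**4.1 Corollary:** *Let $G=\{(Ax-b,1):x\in X\}$, where $X\subset\{0,\dots,h\}^n$ and $A,b$ are real. Then the method of Section 1 stops after $O\big((n\log(2nh))^{m+1}\big)$ iterations.*

**Proof:** Combine Theorem 3.1 with Lemma 2.2(a). ///

When pricing stops the method, the last master is optimal over $G\cup G_1$. It therefore solves (1.1) if the starting columns come from $K$. The bound does not involve the starting columns, so artificial ones may be given an arbitrarily large cost.

For fixed $m$, $h=1$ and $m+1$ starting columns, each master has polynomially many bases. All the work apart from pricing is then strongly polynomial.

Next consider the decomposition problem of [18, II.4.6], in which

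$$K=\{A_1x-b_1:A_2x=b_2,\ x\ge0\},\qquad x\in E^n,\quad n\ge2.$$

Let $G$ consist of the columns $(A_1x-b_1,1)$ for the vertices $x$ of the subproblem, and the columns $(A_1x,0)$ for the vertices of $\{x\ge0:A_2x=0,\ \sum x_j=1\}$.

**4.2 Corollary:** *If $A_2$ is totally unimodular, the method of Section 1 with this $G$ stops after $O\big((n^2\log n)^{m+1}\big)$ iterations, for all real $A_1,b_1,b_2$.*

**Proof:** After redundant rows are deleted, $A_2$ has at most $n$ rows. By total unimodularity, each coordinate of a vertex is a combination of the entries $b_{2,i}$ with coefficients $0,\pm1$, and each extreme ray is spanned by a 0–1 vector. Let $A_1^j$ be the $j$th column of $A_1$. Every member of $G$ is then a combination, with coefficients $0,\pm1$, of the at most $2n^2+1$ vectors

$$(b_{2,i}A_1^j,\,0),\qquad(A_1^j/q,\,0)\ \ (1\le q\le n),\qquad(-b_1,\,1).$$

Apply Lemma 2.2(a) with $h=2$, and then Theorem 3.1. ///

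Taking $\varepsilon>0$ gives the conclusion of Van Slyke's theorem, together with a rate.

**4.3 Corollary:** *Let $K$ be closed, convex and bounded below, and let the bounded set $G$ generate $K$. Start the method of Section 1 from a non-degenerate basis of columns $(P^j,1)$ with $P^j\in K$. Either the method stops at solutions of (1.1) and (1.2), or $Q^k$ converges to the solution $P^*$ of (1.1) and a subsequence of $w^k$ converges to a solution of (1.2).*

*Moreover, there is a constant $c$, depending on the data, such that $Q^k_0-P_0^*\le\varepsilon$ whenever $0<\varepsilon\le1/2$ and $k\ge c\log^{m+1}(1/\varepsilon)$.*

**Proof:** The point $P^*$ exists because $K\cap L$ is non-empty, closed and bounded below. Feasible points of the masters lie in $K\cap L$, so no master is unbounded. If $\lambda_j>0$ are the starting weights, then

$$\sum_j\lambda_j\,w^k\cdot(P^j,1)=Q_0^1-Q_0^k\le Q_0^1-P_0^*.$$

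Each term on the left is non-negative, and hence bounded. Since the starting columns form a basis, the $w^k$ are bounded.

Write $(P^*,1)$ as a non-negative combination of members of $G$, with total weight $\rho$. Then

$$0\le Q_0^k-P_0^*=-w^k\cdot(P^*,1)\le\rho v_k,$$

and this gap does not increase with $k$. By Theorem 3.1 and Lemma 2.2(b), one of the first $O(\log^{m+1}(1/\varepsilon))$ iterations has $v_k\le\varepsilon\|w^k\|$, the constant now depending on the data. Rescaling $\varepsilon$ gives the rate.

If the method stops, $w^k$ is feasible for (1.2) and $\mu^k=-P_0^*$. Otherwise $v_k\to0$ along a subsequence on which $w^k$ converges, and the limit has these same two properties. ///

### 5. One constraint

For $m=1$ the exponent can be lowered.

**5.1 Theorem:** *Let $m=1$ and $G=K^1\times\{1\}$, with $K^1$ finite. Suppose that pricing is exact and that the start is a non-degenerate basis of two columns $(P,1)$. Then the method of Section 1 stops after $O(\Delta_0(G)+1)$ iterations. For 0–1 problems in $n\ge2$ variables this is $O(n\log n)$.*

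**Proof:** Draw $P_1$ horizontally and $P_0$ vertically. Call a point *left* if $P_1\le0$, and *right* otherwise. The multipliers $w^k$ define a line $\ell_k$ lying on or below every point of the master. Such a line is the lexicographic optimum exactly when it contains a left point and a right point of the master.

Let $p^1,\dots,p^N$ be the entering points. The line $\ell_{k+1}$ contains $p^k$, since otherwise it would already be optimal at iteration $k$. Let $K'$ be the convex hull of $K^1$ and the starting points. Each $p^k$ minimizes $\pi^kP$ over $K'$, and so lies on its lower boundary.

Suppose that $\ell_k$ contains an earlier entering point $q$ on the side opposite to $p^k$. The line through $q$ and $p^k$ is on or below $\ell_k$ between these points. Elsewhere it is on or below $K'$, by convexity. Hence this line is $\ell_{k+1}$.

Let $s$ be the first index for which $p^s$ is on the side opposite to $p^1$, or put $s=N$ if there is none. The lines $\ell_1,\dots,\ell_s$ all contain the starting point on that side. Theorem 3.1 applies with $r\le1$ and gives $s=O(\Delta_0(G)+1)$.

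For $s<k\le N$, induction now shows that $\ell_k$ joins two entering points $a^k,b^k$ on opposite sides. The point $p^k$ lies strictly between them horizontally, and replaces one of them. Put

$$H_k=\operatorname{conv}\{a^k,b^k,p^k,\dots,p^N\}.$$

By downward induction, $H_k$ lies on or below $\ell_k$, in the vertical strip between $a^k$ and $b^k$. By exact pricing, it extends no farther below $\ell_k$ than $p^k$ does. The triangle $a^kb^kp^k$ thus has at least half the area of $H_k$. For $k<N$, the line $\ell_{k+1}$ separates this triangle from $H_{k+1}$. Hence

$$0<\operatorname{area}H_{k+1}\le\tfrac12\operatorname{area}H_k.$$

For a plane convex body $H$, the area of $H-H$ is between 4 and 6 times that of $H$ [16]. Since $2^9\cdot4/6>16^2$, whenever $k+9\le N$ some vertex of $H_k-H_k$ lies outside $16(H_{k+9}-H_{k+9})$. This vertex belongs to $K^1-K^1$.

Choose such vertices for $k=s+1,s+10,\dots$, and choose $\tau>0$ with $\tau U\subset H_N-H_N$. Lemma 2.3 with $D=2$ gives $\lfloor(N-s-1)/9\rfloor\le2\Delta_0(G)$. ///

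## Chapter III: Sharpness of the Bounds

### 6. Powers of two as signed sums

Our examples use about $n\log n$ different powers of two. The following lemma fits them into $O(n)$ variables.

**6.1 Lemma:** *For every $R\ge2$ there are $O(R/\log R)$ real numbers such that each $2^j$, $0\le j\le R$, is a combination of them with coefficients $0,\pm1$.*

**Proof:** Let $t$ be a large multiple of 16, and put $s=t/8$. By the Gilbert–Varshamov bound [10], there is a binary linear code of length $t/2$, dimension $s$ and minimum weight at least $t/16$. The bound applies because the rate $1/4$ is less than $1-H(1/8)$, where $H$ is the binary entropy.

Let $F=\{S_1,S_2,\dots\}$ be the set of vectors in $\mathbb F_2^t$ whose weight lies in $(7t/16,\,t/2]$. For large $t$ we have $|F|\ge2^t/4$. Let $V_i$ be a copy of the code on $t/2$ of the zero coordinates of $S_i$. Adding a non-zero member of $V_i$ raises the weight of $S_i$ above $t/2$. Thus $S_i+V_i$ meets $F$ only in $S_i$.

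Put $z(S_i)=2^{is}$, and $z=0$ outside $F$. Define $2^t$ numbers by

$$c_x=2^{-t}\sum_S(-1)^{S\cdot x}z(S),\qquad x\in\mathbb F_2^t.$$

If $V\subset V_i$ is a subspace of dimension $d$, orthogonality of characters gives

$$\sum_{x\in V^\perp}(-1)^{S_i\cdot x}c_x=2^{-d}\sum_{S\in S_i+V}z(S)=2^{is-d}.$$

As $i$ and $d\in\{0,\dots,s\}$ vary, we obtain every exponent from 0 to $s|F|$, and $s|F|\ge t2^t/32$. Take the least admissible $t$ with $t2^t/32\ge R$. ///

### 7. Problems requiring many iterations

**7.1 Theorem:** *For every $m\ge1$ and all large $n$ there are $X\subset\{0,1\}^n$, real $A$ and $b$, and a non-degenerate starting basis in $G=\{(Ax-b,1):x\in X\}$ with the following property. Under exact pricing, however ties are resolved, the number of iterations is $\Omega\big((n\log n)^{m+1}\big)$ if $m\ge2$, and $\Omega(n\log n)$ if $m=1$.*

In view of Lemma 2.2(a), the exponent $m+1$ in Theorem 3.1 cannot be lowered for $m\ge2$.

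We first construct a counter with $m$ digits. Fix an integer $\ell\ge1$, and let $\beta$ be the least power of two with $\beta\ge4m$. Order the *states* $k\in\{0,\dots,\ell\}^m$ lexicographically, and put

$$x(k)=(\beta^{k_1},\dots,\beta^{k_m}),\qquad\omega(k)=\sum_i(m+1-i)k_i.$$

For a state $h\ne0$ with last non-zero position $j$, the preceding state is $h^-=(h_1,\dots,h_{j-1},h_j-1,\ell,\dots,\ell)$. Define

$$a_h(x)=\beta^{-\omega(h^-)}\Big(j-\sum_{i\le j}\beta^{-h_i}x_i\Big).$$

**7.2 Lemma:** *The value $a_h(x(k))$ is at most 0 if $h\le k$, at least $\frac12\beta^{-\omega(k)}$ if $k=h^-$, and at most $\frac14\beta^{-\omega(k)}$ if $k\ne h^-$.*

**Proof:** The expression in parentheses vanishes if $k_i=h_i$ for all $i\le j$. It is negative if $k_i>h_i$ for some $i\le j$. This proves the first assertion. At $k=h^-$ it equals $1-1/\beta$, which proves the second.

For the third, we may suppose that the expression is positive. Then $k_i\le h_i$ for all $i\le j$, with at least one strict inequality. The weights in $\omega$ are positive and strictly decreasing, so $h^-$ is the unique maximizer of $\omega$ among such states. Hence $\omega(h^-)\ge\omega(k)+1$, and $a_h(x(k))\le m\beta^{-\omega(k)-1}$. ///

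**Proof of Theorem 7.1:** Write $y=(\pi_1,\dots,\pi_m)$, and identify a point $P$ with the affine function $f(y)=-P_0-\sum_{i\ge1}P_iy_i$. We specify a finite family of such functions and use the columns $(P-b,1)$, where $b=(0,\delta,\dots,\delta^m)$. With $t=\mu-\pi b$, the master becomes

$$\text{Minimize }\ \Phi=t+\sum_i\delta^iy_i\quad\text{subject to }t\ge f(y)\text{ for the functions present}.$$

Pricing selects a function of greatest value at $y$, provided that this value exceeds $t$.

*The case $m=1$.* Use the zero function and $f_k(y)=4^{-k}(1-4^{-k}y)$ for $0\le k\le\ell$. Take $0<\delta<16^{-\ell}$, and start with $0$ and $f_0$. If $0,f_0,\dots,f_{k-1}$ are present, the unique optimum is $y=4^{k-1}$, $t=0$. There $f_k=\frac34\,4^{-k}$, while every later function is less than $4^{-k-1}$. So $f_1,\dots,f_\ell$ enter in turn.

*The functions for $m\ge2$.* We place $\ell+1$ copies of the counter along a parabola. For $0\le p\le\ell$ put

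$$s_p=(-1/4)^p,\qquad c_p=(s_p,s_p^2,0,\dots,0),\qquad u_p(y)=y_2-2s_py_1+s_p^2.$$

For a small $\sigma>0$, define affine coordinates $x^p(y)$ with origin $c_p$ by

$$\sigma x_1^p=u_p,\qquad\sigma x_2^p=y_1-s_p+4^\ell u_p,\qquad\sigma x_i^p=y_i+u_p\quad(i\ge3).$$

For $q\ne p$ we have $u_q(c_p)=(s_p-s_q)^2$ and $|s_p-s_q|>4^{-\ell}$. So every $\sigma x_i^q(c_p)$ is positive, and it does not depend on $\sigma$. As $\sigma\to0$, the box $Y_p=\{y:1\le x_i^p\le\beta^\ell\text{ for all }i\}$ shrinks to $c_p$. Hence every $x_i^q$ with $q\ne p$ tends to $+\infty$ uniformly on $Y_p$.

For $\zeta>0$ define the *floors* $\varphi_p=\zeta(u_p-5s_p^2)$. Expansion gives

$$\varphi_q(c_p)/\zeta=\tfrac54s_p^2-4(s_q+s_p/4)^2.$$

Therefore, for small $\sigma$, the following hold on $Y_p$:

- $\varphi_q<\varphi_p$ for $q<p$;
- if $p<\ell$, then $\varphi_{p+1}$ strictly exceeds every other floor;
- $1-x_i^q\le-1$ and $a_h(x^q)\le-1$ for all $q\ne p$ and all $i,h$.

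Fix such a $\sigma$. Then take $\zeta$ so small that any two floors differ by less than $\frac12\beta^{-\omega(\ell,\dots,\ell)}$ on every box.

Our family has two parts. The *list* consists of

$$f_{p,0}=\varphi_p,\qquad f_{p,h}=\varphi_p+a_h(x^p)\quad(h\ne0),$$

in the lexicographic order of $(p,h)$. The *walls* are the functions $\varphi_p+W(1-x_i^p)$, where $W\ge1$ will be chosen last.

Let $z(p,k)$ be the point $(y,t)$ with $x^p(y)=x(k)$ and $t=\varphi_p(y)$. Lemma 7.2 and the choices of $\sigma$ and $\zeta$ give the following.

**(7.3)** *At $z(p,k)$, all walls and all list members up to $f_{p,k}$ are at most $t$. The next list member, if there is one, strictly exceeds both $t$ and every other list member.*

*Optimality of $z(p,k)$.* Let $S(p,k)$ be the system

$$t\ge f_{p,h}(y)\quad(0\le h\le k),\qquad t\ge\varphi_p(y)+1-x_i^p(y)\quad(1\le i\le m).$$

The point $z(p,k)$ satisfies this system. We claim that it minimizes $(t,y_1,\dots,y_m)$ lexicographically.

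Put $e=t-\varphi_p(y)\ge0$, so that $t=e+\zeta\sigma x_1^p-5\zeta s_p^2$. The system contains an inequality $e\ge\kappa(\beta^{k_1}-x_1^p)$, with $\kappa>0$ independent of $\zeta$. If $k_1=0$, this is the inequality for $i=1$. Otherwise it is the one for $h=(k_1,0,\dots,0)$. Decrease $\zeta$ so that $\zeta\sigma$ is less than all these finitely many $\kappa$. Minimizing $t$ then forces $e=0$ and $x_1^p=\beta^{k_1}$.

With $x_1^p$ fixed, the lexicographic order of $y$ is that of $(x_2^p,\dots,x_m^p)$. Suppose that $e=0$ and that the first $i-1$ coordinates agree with $x(k)$. Then $x_i^p\ge\beta^{k_i}$. This follows from the inequality for $i$ if $k_i=0$, and from that for $h=(k_1,\dots,k_i,0,\dots,0)$ otherwise. The claim follows.

The cone of feasible directions at $z(p,k)$ thus has finitely many generators, all lexicographically positive. So we can fix $\delta>0$ such that, for all $(p,k)$, the point $z(p,k)$ is the unique minimizer of $\Phi$ subject to $S(p,k)$. In particular, $\Phi$ has bounded sublevel sets on $S(0,0)$.

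*The run.* Start with $\varphi_0$ and the $m$ walls with $p=0$. These inequalities imply $S(0,0)$ and hold at $z(0,0)$. They are $m+1$ inequalities in $m+1$ variables with a unique optimum, so they form a non-degenerate basis.

Suppose that the master contains the list up to $f_{p,k}$, which is not its last member, together with the starting walls and possibly other walls. Let $z$ be any optimum. By (7.3), $\Phi(z)\le\Phi(z(p,k))$. Since $z$ satisfies $S(0,0)$, it lies in a compact set independent of $W$.

Suppose that no wall enters at this iteration. Then each wall at $z$ is at most the greatest of $t$ and the list members, and this is bounded independently of $W$. Hence $x_i^p\ge1-C/W$ for a constant $C$, and $z$ satisfies $S(p,k)$ to within $C/W$. By compactness and uniqueness, $z$ is as close to $z(p,k)$ as we please once $W$ is large. By the strict inequalities in (7.3), the next list member then enters.

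One value of $W$ serves for all $(p,k)$, and no wall enters twice. So the whole list enters in order, which takes at least $(\ell+1)^{m+1}-1$ iterations.

*Encoding in 0–1 variables.* In both constructions, each coordinate of each point $P$ is a sum of $O(1)$ terms $\pm2^j\alpha$. Here $|j|\le J$ for some $J=O(\ell)$, and $\alpha\in\{1,\,1/\sigma,\,\zeta,\,W,\,W/\sigma\}$. Only $\alpha=1$ is needed for $m=1$.

Take the numbers $c_x$ of Lemma 6.1 with $R=2J$. Let $A$ have $O(1)$ copies of every column obtained by multiplying a coordinate unit vector by one of the numbers $\pm2^{-J}\alpha c_x$. Then $A$ has $O(\ell/\log\ell)$ columns, and each of our points is the image under $A$ of a 0–1 vector. Let $X$ consist of one such vector for each point.

Given $n$, we may therefore take $\ell$ of order $n\log n$, and pad $A$ with zero columns. ///

## ACKNOWLEDGMENTS

The model and the algorithm are those of Dantzig [3] and Van Slyke [18]. Radzik [15] bounded iterations by limiting geometric sequences of signed sums, using a lemma that he credits to Goemans. Lemmas 2.2 and 2.3 serve as a higher-dimensional replacement for that lemma. Lemma 3.2 is the familiar link between Helly's theorem and small bases; see Amenta [1]. The basis of greatest volume in Lemma 3.3 is Auerbach's device. Shrinking areas were used for one constraint by Mehlhorn and Ziegelmann [12].

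Moulton [13] studied the representation of powers as subset sums of small sets. An example due to Goldmann, reported in [4], shows that $n$ numbers can produce on the order of $n\log n$ scales. The counter in Section 7 is in the spirit of the Klee–Minty examples.
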